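# The Computational Cost of Equivariance Discovery: A Sharp Law for Every Finite Group

Claude

*Autonomous unpublished manuscript*

## Abstract

A convolution over a group $G$ has $|G|$ times fewer parameters than a dense layer. We ask how much of this saving survives when the sharing scheme must be discovered with limited computation. For wide layers and Gaussian data, the answer is a single quantity $\Gamma_G(T)$, a truncated multiplicative energy of $T$-element sets. An algorithm running in time $\exp(\tilde O(T))$ reduces the mean squared error by the factor $\Gamma_G(T)$, up to logarithms. No polynomial estimator of degree below $T$ can guarantee more than a constant times this factor. Both statements hold for every finite group and every budget $T\le|G|$, and both allow approximate equivariance.

It follows that groups of the same order are not equally easy to discover. The factor is of order $T$ for solvable groups, falls to $T^{9/10}$ for $\mathrm{SL}_2(p)$, and is always at least of order $T^{19/22}$. For an arbitrary unknown permutation symmetry, the same algorithm gains $T^{3/4}$.

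## 1 INTRODUCTION

Equivariance to a group of permutations is a form of parameter-sharing (Ravanbakhsh et al., 2017). Yeh et al. (2022) therefore proposed to discover it by selecting a sharing scheme on validation data. They measured success by comparing the mean squared error (MSE) with that of an oracle who knows the scheme.

Their analysis leaves open what discovery can achieve. It assumes an exact search over all schemes. Also, with $K$ weights their bound requires a failure probability below $e^{-K/10}$, which makes it larger than the MSE without any sharing. In their experiments, a relaxed search recovers small convolutions exactly and larger ones only in part.

We determine how the benefit of discovery depends on the computational budget and on the hidden group.

**Contributions:**

1. We prove a sharp law for hidden convolutions over every finite group $G$. It consists of an algorithm and a low-degree lower bound that match up to logarithms at every budget (Claims 1–3).
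2. We evaluate the law (Claim 4). It depends on the subgroup structure of $G$. In particular, $\mathrm{SL}_2(p)$ can require a polynomially larger budget than any solvable group of the same order.
3. We show that the algorithm also handles arbitrary permutation actions, at the optimal worst-case rate when the group is solvable.

All claims are proved in full, in the text or in the appendix.

## 2 RELATED WORK

**Learning Equivariance.** Benton et al. (2020) learn augmentations, while Zhou et al. (2021) and Yeh et al. (2022) learn sharing. Soleymani et al. (2026) recover an unknown subgroup of a known group in time polynomial in its index. Tahmasebi and Weber (2026) identify noiseless equivariant dynamics in time polynomial in the number of candidate groups. For a convolution whose $n$ coordinates come in unknown order, both quantities are $\exp(\Theta(n\log n))$.

**Low-Degree Lower Bounds.** Degree-$T$ polynomials are a standard proxy for time $\exp(\tilde O(T))$ (Hopkins, 2018; Schramm and Wein, 2022). The closest results concern graph alignment (Ding et al., 2023; Even and Ganassali, 2025). The latter paper treats many correlated Gaussian graphs by reducing to two, and applies at correlations below about $T^{-7}$. Distinguishing one group from another requires the exact dependence on $T$.

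Our dual certificate uses the latent variables, an idea of Sohn and Wein (2025). Counting graphs whose edges pair up also appears in Bogdanov et al. (2024).

**Patch Matching and Growth in Groups.** Averaging similar patches is the idea of non-local means (Buades et al., 2005). Barak et al. (2019) match graphs through small subgraphs. Multiplicative energy measures how close a set is to a subgroup (Tao, 2008). We bound it using quasirandomness (Gowers, 2008; Babai et al., 2008).

## 3 PRELIMINARIES

Throughout, $c$ and $C$ are positive absolute constants whose values may change. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\Omega$ for its restriction to a set of entries $\Omega$, and $(m)_v=m(m-1)\cdots(m-v+1)$.

**Equivariance Through Parameter-Sharing.** Let a finite group $G$ act on the rows and on the columns of $n\times n$ matrices. The equivariant layers are the matrices that are constant on each orbit of entries. They form a subspace $\mathcal V_G$, whose dimension $\mathrm{rk}(G)$ is the number of orbits.

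If both actions are free, the rows and the columns are each a copy of $G\times[n/|G|]$, with $G$ acting by left multiplication. Each copy of $G$ is a *channel*. The equivariant layers are then the multi-channel $G$-convolutions (Cohen and Welling, 2016), and $\mathrm{rk}(G)=n^2/|G|$.

**Gaussian Data.** As in Yeh et al. (2022), the sample mean is
$$Y=W+\sigma Z,$$
where $Z$ has independent standard normal entries. The learner knows $\sigma$ and does not know the action. Without sharing, the MSE is $\sigma^2n^2$. The oracle projects onto $\mathcal V_G$, and its MSE is
$$\mathrm{MSE}_G(W)=\mathrm{dist}(W,\mathcal V_G)^2+\sigma^2\,\mathrm{rk}(G).$$

> **Definition 1 (Gain).** Let $\Lambda\ge1$ and $0<\gamma\le|G|$. An estimator $\hat W$ has *gain $\gamma$ for $G$, with constant $\Lambda$,* if for every $W$ and every free action of $G$ on rows and columns,
> $$\mathbb E\|\hat W-W\|^2\le\Lambda\big(\mathrm{MSE}_G(W)+\sigma^2n^2/\gamma\big).$$

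## 4 EQUIVARIANCE DISCOVERY BY LOCAL PARAMETER-SHARING

Fix a budget $2\le T\le n$. We search only over sharing schemes on $T\times T$ submatrices, and assemble the results with a linear program.

**Parameterizing Local Sharing.** A *pattern* is a nonempty list of disjoint nonempty subsets of $[T]^2$, called *cells*. We use two kinds.

- *Generated patterns.* Choose $a,b\le T$ and at most $\lceil7\ln T\rceil+1$ pairs $(\varphi,\psi)$ of partial injections of $[a]$ and $[b]$. The cells are the components of the graph on $[a]\times[b]$ that joins $(i,j)$ to $(\varphi i,\psi j)$.
- *Catalog patterns.* Choose a group $H$ from a catalog of all abstract groups of order at most $n$. Choose ordered sets $S,S'\subset H\times[T]$ of size at most $T$, and a power of two $\mu\le T$. The cells are the intersections of $H$-orbits with $S\times S'$ whose size lies in $[\mu,2\mu)$.

A *tile* $\tau$ is a pattern placed in the matrix by two injections $[T]\to[n]$. It has $d_\tau$ cells, with union $\Omega_\tau$. Let $A_\tau:\mathbb R^{n\times n}\to\mathbb R^{d_\tau}$ be the map whose rows are the indicators of the cells, scaled to unit norm. Thus $A_\tau^\top A_\tau$ averages within cells.

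A *tiling* is a vector $x\ge0$ with $\sum_{\tau:\,e\in\Omega_\tau}x_\tau=1$ for every entry $e$. If there are $\mathcal T$ tiles in all, put $L=T+2\ln(3n\mathcal T)$.

**Learning Local Sharing.** Rescale so that $\sigma=1$. Fix $\varepsilon\in(0,1]$ and let $\eta=\varepsilon/20$. Splitting the data in proportions $\eta,1-2\eta,\eta$ gives independent matrices $Y_i=W+\sigma_iZ_i$, with $\sigma_1^2=\sigma_3^2=1/\eta$ and $\sigma_2^2=1/(1-2\eta)$. By sufficiency, these can also be simulated from $Y$.

> **Algorithm 1.**
>
> 1. *Match.* For tiles $\tau,\tau'$ with the same pattern, compute
> $$\hat D(\tau,\tau')=\|(A_\tau-A_{\tau'})Y_1\|^2-\sigma_1^2\|A_\tau-A_{\tau'}\|^2.$$
> 2. *Train.* For each $\tau$, find a probability vector $w$ on the tiles with the same pattern that minimizes
> $$\Psi_\tau(w)=(1+8\eta)\|A_w\|^2+\frac4\eta\sum_{\tau'}w_{\tau'}\hat D(\tau,\tau'),\qquad A_w=\sum_{\tau'}w_{\tau'}A_{\tau'}.$$
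> Set $\hat W_\tau=A_\tau^\top A_wY_2$.
> 3. *Validate.* Find a tiling $x$ that minimizes $\sum_\tau x_\tau\big(\|\hat W_\tau-Y_3\|_{\Omega_\tau}^2+2L/\eta^2\big)$.
> 4. Return $\hat W=\sum_\tau x_\tau\hat W_\tau$.

### 4.1 Analysis on Gaussian Data

For finite sets $S,S'\subset G\times\mathbb N$ and an orbit $O$ of $G$ on pairs, let $\mu_O=|O\cap(S\times S')|$. Put
$$\Phi_\gamma(S,S')=\sum_O\min\left\{\frac{\mu_O^2}{\gamma^2},\frac{\mu_O}{\gamma}\right\}.$$

> **Definition 2 (Sharing profile).** $\Gamma_G(T)$ is the least $\gamma>0$ such that $\Phi_\gamma(S,S')\le T$ whenever $|S|,|S'|\le T$.

The definition gives $1\le\Gamma_G(T)\le T$. For sets in one channel, $\sum_O\mu_O^2$ is a multiplicative energy.

For intuition, suppose each entry has signal-to-noise ratio $1/\gamma$. Then $\Phi_\gamma$ is roughly the evidence, in nats, that a submatrix offers for its sharing scheme. This evidence must pay for naming $T$ rows and columns.

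**Benefits of Discovery.**

> **Claim 1.** For every $W$, every finite group $G$ and every action of $G$ on rows and columns, Algorithm 1 satisfies
> $$\mathbb E\|\hat W-W\|^2\le(1+\varepsilon)\sigma^2\,\mathrm{rk}(G)+C_\varepsilon\left(\mathrm{dist}(W,\mathcal V_G)^2+\frac{\sigma^2n^2\log^4n}{\gamma}\right),$$
> where $C_\varepsilon$ depends only on $\varepsilon$, and one may take
>
> (a) $\gamma=\Gamma_G(T)$ if both actions are free with at least $T$ channels;
>
> (b) $\gamma=T$ if $G$ is solvable;
>
> (c) $\gamma=T^{3/4}$ always.

*Proof sketch.* Averaging a tile over its $G$-translates is feasible in Step 2. Summed over a tiling, the variances of these averages equal $\mathrm{rk}(G)$. Matching costs a further $\sqrt{d_\tau L}+L$ per tile, so it remains to construct tilings with few cells. The full proof is in Appendix A. ∎

**Limits of Discovery.** An estimator has *degree below $T$* if each of its entries is a polynomial in $Y$ of degree less than $T$. Its coefficients may depend on $G$ and on the prior below.

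> **Claim 2.** There is an absolute constant $c_0>0$ with the following property. Let $\delta\in(0,1/2)$, let $G$ have order $N\ge N_0(\delta)$, and let $n=2NM$ with $M\ge N^4$. Let $T\le N$ and $\Gamma_G(T)\le\gamma\le N$. Then there is a prior on $W$ such that:
>
> (i) every $W$ in its support has $\|W\|^2=c_0\delta\sigma^2n^2/\gamma$, and satisfies $\mathrm{dist}(W,\mathcal V_G)^2\le\delta\|W\|^2$ for some free action of $G$;
>
> (ii) every estimator of degree below $T$ has $\mathbb E\|\hat W-W\|^2\ge(1-\delta)\|W\|^2$.

These estimators therefore do essentially no better than returning zero.

*Proof sketch.* The moments of the prior count graphs that meet every orbit evenly. Small graphs reveal that a symmetry exists without helping to locate it, so their contribution has to be cancelled. We give the number of symmetric channels Poisson moments and leave a few rows and columns unconstrained. Everything not linked to the estimated entry then cancels exactly. The remaining graphs are counted using $\Gamma_G$. The full proof is in Appendix B. ∎

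Together, the two claims give the main result.

> **Claim 3 (Sharp law).** Let $G$ have order $N$, let $n=2NM$ with $M\ge N^4$, and let $2\le T\le N$.
>
> (a) Algorithm 1 has gain $\Gamma_G(T)/\log^4n$, with an absolute constant.
>
> (b) If $N\ge N_1(\Lambda)$, every estimator of degree below $T$ that has gain $\gamma$ with constant $\Lambda$ satisfies $\gamma\le C\Lambda^2\,\Gamma_G(T)$.

*Proof.* Part (a) is Claim 1(a). For (b), apply Claim 2 with $\delta=1/(4\Lambda)$ and with $\Gamma_G(T)$ as its parameter. Since $\gamma\le N$, averaging the guarantee over the prior gives
$$\tfrac34\|W\|^2\le\tfrac14\|W\|^2+2\Lambda\sigma^2n^2/\gamma.$$
Now substitute the value of $\|W\|^2$. ∎

### 4.2 Computational Considerations

There are $\exp(O(T\log^2T))$ generated patterns, and $\exp(O(\log^3n))$ groups of order at most $n$ (Pyber, 1993). Hence $L=O(T\log^3n)$. Steps 2 and 3 are convex quadratic and linear programs of size $e^{O(L)}$. The running time is therefore $\exp(O(T\log^3n))$, times a polynomial in the numerical precision.

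The catalog depends only on $n$, and we treat it as precomputed. If the abstract group is known, one entry suffices. Parts (b) and (c) of Claim 1 need no catalog.

## 5 EVALUATING THE LAW

> **Claim 4.** Let $G$ have order $N$, and let $1\le T\le N$.
>
> (a) Always, $cT^{19/22}\le\Gamma_G(T)\le T$.
>
> (b) If $G$ is solvable, then $\Gamma_G(T)\ge cT$.
>
> (c) If $G=\mathrm{SL}_2(p)$ with $p\ge5$ prime, then, up to absolute constants,
> $$\Gamma_G(T)\asymp\begin{cases}T,&T\le N^{2/3},\\ N^{1/3}T^{1/2},&N^{2/3}\le T\le N^{5/6},\\ T^{3/2}N^{-1/2},&N^{5/6}\le T\le N.\end{cases}$$

*Proof.* See Appendix C. ∎

**Three Phases.** While $T\le N^{2/3}$, the learner can work inside the solvable subgroup of triangular matrices. Once that subgroup is exhausted, the best option is to repeat it across channels, and the gain grows more slowly. Beyond $N^{5/6}$, arbitrary subsets of the whole group do better.

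**A Separation Between Groups.** Suppose $n$ is polynomial in $N$, and we want to reduce the MSE by $N^{3/4}$. For every solvable group of order $N$, the budget $\tilde O(N^{3/4})$ suffices. For $\mathrm{SL}_2(p)$, degree $\Omega(N^{5/6})$ is necessary, and the budget $\tilde O(N^{5/6})$ suffices. On equivariant weights, the oracle's MSE is the same in both cases.

The table gives the worst-case gain at budget $T$ over each class, up to logarithms.

| Hidden symmetry | Algorithm 1 gains at least | Degree below $T$ gains at most |
|---|---|---|
| Convolution over a given $G$ | $\Gamma_G(T)$ | $\Gamma_G(T)$ |
| Any action of any solvable group | $T$ | $T$ |
| Convolution over any finite group | $T^{19/22}$ | $T^{9/10}$ |
| Any action of any finite group | $T^{3/4}$ | $T^{9/10}$ |

## 6 CONCLUSION

The value of a known convolutional symmetry depends only on the order of the group. The value of a hidden one, at a given budget, depends on how closely small sets can imitate subgroups. The profile $\Gamma_G$ measures this, and it governs both the algorithm and the lower bound.

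**Limitations.** Claim 2 is unconditional for polynomial estimators, but reading it as a bound on running time relies on the low-degree heuristic. It also needs wide layers and an arbitrarily small constant departure from exact equivariance. The exponents in the last two rows of the table do not match. Algorithm 1 returns weights and local sharing schemes, rather than generators of $G$. The statements for general groups use the classification of finite simple groups.

## References

- N. Alon and Y. Roichman. Random Cayley graphs and expanders. *Random Structures & Algorithms*, 1994.
- L. Babai, N. Nikolov, and L. Pyber. Product growth and mixing in finite groups. *SODA*, 2008.
- B. Barak, C.-N. Chou, Z. Lei, T. Schramm, and Y. Sheng. (Nearly) efficient algorithms for the graph matching problem on correlated random graphs. *NeurIPS*, 2019.
- G. Benton, M. Finzi, P. Izmailov, and A. G. Wilson. Learning invariances in neural networks. *NeurIPS*, 2020.
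- A. Bogdanov, C. Jones, A. Rosen, and I. Zadik. Low-degree security of the planted random subgraph problem. arXiv:2409.16227, 2024.
- A. Buades, B. Coll, and J.-M. Morel. A non-local algorithm for image denoising. *CVPR*, 2005.
- T. Cohen and M. Welling. Group equivariant convolutional networks. *ICML*, 2016.
- J. Ding, H. Du, and Z. Li. Low-degree hardness of detection for correlated Erdős–Rényi graphs. Preprint, 2023.
- B. Even and L. Ganassali. Statistical-computational gap in multiple Gaussian graph alignment. arXiv:2512.00610, 2025.
- W. T. Gowers. Quasirandom groups. *Combinatorics, Probability and Computing*, 2008.
- S. Hopkins. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell, 2018.
- B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 2000.
- L. Pyber. Enumerating finite groups of given order. *Annals of Mathematics*, 1993.
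- S. Ravanbakhsh, J. Schneider, and B. Póczos. Equivariance through parameter-sharing. *ICML*, 2017.
- T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 2022.
- Y. Sohn and A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. *STOC*, 2025.
- A. Soleymani, B. Tahmasebi, P. Jaillet, and S. Jegelka. Efficient learning and symmetry discovery under exact invariances. arXiv:2609.07031, 2026.
- B. Tahmasebi and M. Weber. Adaptive symmetry discovery for dynamical system identification. arXiv:2608.08091, 2026.
- T. Tao. Product set estimates for non-commutative groups. *Combinatorica*, 2008.
- R. A. Wilson. *The Finite Simple Groups*. Springer, 2009.
- R. A. Yeh, Y.-T. Hu, M. Hasegawa-Johnson, and A. G. Schwing. Equivariance discovery by learned parameter-sharing. *AISTATS*, 2022.
- A. Zhou, T. Knowles, and C. Finn. Meta-learning symmetries by reparameterization. *ICLR*, 2021.

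# Appendix

Sections A, B and C prove Claims 1, 2 and 4. Section D states the standard facts (F1)–(F3) that they use. We take $\sigma=1$ throughout.

## A Proof of Claim 1

### A.1 An oracle inequality for tilings

A tile is *valid* if each of its cells lies in one $G$-orbit. A tiling is valid if it is supported on valid tiles. Define
$$\mathrm{cost}(x)=\sum_\tau x_\tau\big(\sqrt{d_\tau L}+L\big).$$

**Lemma 1.** For every valid tiling $x^\circ$,
$$\mathbb E\|\hat W-W\|^2\le(1+12\eta)\,\mathrm{rk}(G)+C\eta^{-1}\mathrm{dist}(W,\mathcal V_G)^2+C\eta^{-2}\mathrm{cost}(x^\circ).$$

*Proof.* Put $D(\tau,\tau')=\|(A_\tau-A_{\tau'})W\|^2$ and $\mathrm{err}_\tau=\|\hat W_\tau-W\|^2_{\Omega_\tau}$. For $u>0$, put $r_\tau=\sqrt{d_\tau u}+u$. Consider the inequalities
$$|\hat D-D|\le\frac D2+\frac{Cr_\tau}\eta,\qquad\|A_wZ_2\|\le\|A_w\|+\sqrt{2u},\qquad|\langle Z_3,\hat W_\tau-W\rangle_{\Omega_\tau}|\le\sqrt{2u\,\mathrm{err}_\tau},\tag{1}$$
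where $w$ is the vector selected for $\tau$.

The map $B=A_\tau-A_{\tau'}$ has operator norm at most 2 and rank at most $d_\tau$, and
$$\hat D-D=2\sigma_1\langle BW,BZ_1\rangle+\sigma_1^2(\|BZ_1\|^2-\|B\|^2).$$
By (F1), the first inequality fails with probability at most $4e^{-u}$. Given $Y_1$, the second fails with probability at most $e^{-u}$, because $\|A_w\|_{\rm op}\le1$. Given $Y_1$ and $Y_2$, the third fails with probability at most $2e^{-u}$.

From now on, let $u$ be the least number at least $L$ for which (1) holds for all tiles and pairs. A union bound gives $\Pr(u>L+y)\le n^{-2}e^{-y}$. Hence $\mathbb E(u-L)\le n^{-2}$.

*Training.* Let $b_\tau=\|W-A_\tau^\top A_\tau W\|^2_{\Omega_\tau}$. By orthogonality, convexity and (1),
$$\begin{aligned}\mathrm{err}_\tau&=b_\tau+\|A_wY_2-A_\tau W\|^2\\&\le b_\tau+\frac2\eta\sum_{\tau'}w_{\tau'}D(\tau,\tau')+(1+\eta)\sigma_2^2\|A_wZ_2\|^2\\&\le b_\tau+\Psi_\tau(w)+C\eta^{-2}r_\tau.\end{aligned}$$
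The last step uses $(1+\eta)^2\sigma_2^2\le1+8\eta$.

Let $\tau$ be valid. Compare $w$ with the law $w^\circ$ of $g\tau$ for uniform $g\in G$. A cell of size $q$ inside an orbit $O$ gives a row of $A_{w^\circ}$ of squared norm $q/|O|$. Writing $O(e)$ for the orbit of $e$, we get
$$\|A_{w^\circ}\|^2=\sum_{e\in\Omega_\tau}\frac1{|O(e)|}.$$
Let $R$ be the component of $W$ orthogonal to $\mathcal V_G$. Then
$$b_\tau\le\|R\|^2_{\Omega_\tau},\qquad D(\tau,g\tau)\le2\|R\|^2_{\Omega_\tau}+2\|R\|^2_{g\Omega_\tau}.$$
Use $\Psi_\tau(w)\le\Psi_\tau(w^\circ)$ and (1), and sum over the tiling:
$$\sum_\tau x^\circ_\tau\mathrm{err}_\tau\le(1+8\eta)\,\mathrm{rk}(G)+C\eta^{-1}\|R\|^2+C\eta^{-2}\sum_\tau x_\tau^\circ r_\tau.\tag{2}$$

*Validation.* By (1), the quantity $\|\hat W_\tau-Y_3\|^2_{\Omega_\tau}-\|\sigma_3Z_3\|^2_{\Omega_\tau}$ is within $\eta\,\mathrm{err}_\tau+2u/\eta^2$ of $\mathrm{err}_\tau$. The subtracted terms have the same sum over every tiling. Also, every tiling has total weight at most $n^2$. Optimality of $x$ therefore gives
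$$(1-\eta)\sum_\tau x_\tau\mathrm{err}_\tau\le\sum_\tau x^\circ_\tau\Big((1+\eta)\mathrm{err}_\tau+\frac{4u}{\eta^2}\Big)+\frac{2n^2(u-L)}{\eta^2}.$$
By convexity, $\|\hat W-W\|^2\le\sum_\tau x_\tau\mathrm{err}_\tau$. Insert (2) and take expectations. ∎

### A.2 Free actions

Let $\gamma=\Gamma_G(T)$, and take $S,S'$ of size at most $T$ with $\Phi_\gamma(S,S')=T$. They fit in $T$ channels. By freeness, $\mu_O\le T$ for every $O$.

Group the orbits into at most $\ell=1+\log_2T$ classes according to the power of two $\mu$ with $\mu\le\mu_O<2\mu$. Some class, containing $d$ orbits, satisfies
$$d\min\{\mu^2/\gamma^2,\ \mu/\gamma\}\ge T/(4\ell).$$
This class defines a valid catalog tile with $d$ cells and at least $d\mu$ entries.

Right multiplications and channel permutations commute with $G$. Applied independently to rows and columns, they preserve validity and act transitively on entries. The images of our tile, equally weighted, thus form a valid tiling. Its cost is at most
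$$\frac{n^2}{d\mu}\big(\sqrt{dL}+L\big)\le\frac{n^2}\gamma\left(\sqrt{\frac{4\ell L}T}+\frac{4\ell L}T\right)\le\frac{Cn^2\log^4n}\gamma.$$
Lemma 1 now gives part (a).

### A.3 Arbitrary actions

The following lemma is standard; compare Alon and Roichman (1994).

**Lemma 2.** If a finite group $B$ acts on at most $T^2$ points, then some $\lceil7\ln T\rceil$ elements generate a subgroup with the same orbits.

*Proof.* Suppose a subgroup has $z$ more orbits than $B$. At least $z$ of its orbits fill at most half of their $B$-orbit. Adjoining a uniform element of $B$ merges each such orbit with another with probability at least $1/2$. So some element reduces the excess to at most $3z/4$. Iterate, starting from the trivial subgroup. ∎

We also use a packing rule. Parts of size at most $T$ can be merged into *bins* of size at most $T$, with at most one bin of size at most $T/2$.

Divide the rows into *pieces*. Each $G$-orbit larger than $T$ is a piece, and the other orbits are packed into bins, which are also pieces. Do the same for the columns. With $|X|_+=\max\{|X|,T\}$, the sum of $|X|_+$ over the pieces on either side is at most $3n$. We tile each product $X\times X'$ of pieces separately.

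A product of two bins is one tile, whose cells are its $G$-orbits. Its pattern is generated, by Lemma 2. There are at most $9n^2/T^2$ such tiles, with at most $\mathrm{rk}(G)$ cells in all. For any $\theta>0$, their total cost is at most $\theta\,\mathrm{rk}(G)+C_\theta Ln^2/T^2$.

For any other product, let $H\le G$ be minimal among the subgroups with an orbit larger than $T$ on $X\sqcup X'$. Let $\Delta$ be its largest orbit there. By symmetry, assume $\Delta\subseteq X$, so that $X$ is a single $G$-orbit. It suffices to tile $\Delta\times X'$. Averaging over $G$-translates and multiplying by $|X|/|\Delta|$ then tiles $X\times X'$.

Let $H_0$ be a maximal proper normal subgroup of $H$. By minimality, every proper subgroup of $H$ has orbits of size at most $T$ on $X\sqcup X'$.

*Case 1: $H/H_0$ is cyclic of prime order $p$.* Fix $h\in H\setminus H_0$, and call the $H_0$-orbits *blocks*. Each $H$-orbit is either a single block or $p$ blocks that $h$ permutes cyclically. The orbit $\Delta$ is of the second kind. Its block size $b\le T$ is the largest among orbits of that kind.

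Put $s=\lfloor T/b\rfloor<p$. Cut each orbit of the second kind into $\lceil p/s\rceil\le2p/s$ *runs* of at most $s$ consecutive blocks. Each orbit of the first kind is a run by itself. Pack the runs of $X'$ into bins.

The tiles are the products of a run of $\Delta$ with a bin. Their cells are generated by $H_0$ and the restriction of $h$. These tiles are valid, and their patterns are generated, by Lemma 2. Since $\Delta$ has at most $4|\Delta|/T$ runs, there are at most $12|\Delta||X'|_+/T^2$ tiles.

To count cells, fix a row run and a column run of the second kind with block size $b'$. Applying $h^{-1}$ repeatedly moves any entry until one coordinate lies in the first block of its run. At most $2s$ pairs of blocks arise in this way. Each contains at most $b'$ orbits of $H_0$, because $H_0$ is transitive on the row block. A column run of the first kind contributes no more cells than its size.

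Each row run therefore contributes at most $4|X'|$ cells, for a total of at most $16|\Delta||X'|/T$. By Cauchy–Schwarz and $L\ge T$, the cost is at most $CL|\Delta||X'|_+/T^2$.

*Case 2: $H/H_0$ is non-abelian simple.* By (F2), there is a proper subgroup $B<H$ such that the permutation character $\chi$ of $H$ on $H/B$ has $\langle\chi,\chi\rangle\le C$. Let $\psi$ be the permutation character on $\Delta$. Then $\langle\psi,\psi\rangle\le|\Delta|$, so the number of $B$-orbits on $\Delta$ is
$$\langle\chi,\psi\rangle\le C\sqrt{|\Delta|}\le C|\Delta|/\sqrt T.$$

Pack the $B$-orbits of $\Delta$ and of $X'$ into bins. Take products of bins as tiles and $B$-orbits as cells. There are at most $9|\Delta||X'|_+/T^2$ tiles and at most $C|\Delta||X'|/\sqrt T$ cells. The cost is at most $CL|\Delta||X'|_+/T^{7/4}$.

Summing over all products gives a valid tiling of cost at most $\theta\,\mathrm{rk}(G)+C_\theta Ln^2/T^{7/4}$. If $G$ is solvable, Case 2 never occurs, and $T^{7/4}$ improves to $T^2$. Lemma 1 with $\theta=c\eta^3$ proves (b) and (c). ∎

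## B Proof of Claim 2

Put $m=NM=n/2$ and $\lambda=(1-\delta/3)M$. We take $N$ large in terms of $\delta$.

### B.1 The prior

**Lemma 3.** There is a random integer $K$ in the interval $\mathcal I=[(1-\delta/2)M,(1-\delta/4)M]$ with $\mathbb E(K)_j=\lambda^j$ for $0\le j\le N$.

*Proof.* These are the factorial moments of $P\sim\mathrm{Poisson}(\lambda)$. By Farkas' lemma, it suffices to show that $\mathbb Eq(P)\ge0$ whenever $q$ has degree at most $N$ and is nonnegative on the integers of $\mathcal I$.

Let $b$ be the maximum of $q$ at $\lfloor\lambda\rfloor,\dots,\lfloor\lambda\rfloor+N$. These points lie in $\mathcal I$. Each has Poisson mass at least $c/\sqrt M$, because $N\le M^{1/4}$. Lagrange interpolation gives $|q(x)|\le b(N+1)(x+M)^N$ for $x\ge0$. By Cauchy–Schwarz and the Chernoff bound,
$$\mathbb E\big[|q(P)|\mathbf 1_{P\notin\mathcal I}\big]\le b\exp(CN\log M-c\delta^2M).$$
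This is at most the contribution of the maximizing point. ∎

Draw $K$ as in Lemma 3, a uniform injection $\iota:G\times[K]\to[m]$, and uniform signs $\xi_1,\dots,\xi_m$. Call an index *free* if it lies outside the image of $\iota$. Independently, draw $K',\iota',\xi'$ for the columns. Also draw a uniform sign $f(O)$ for each orbit $O$ of pairs.

For $e=(i,j)\in[m]^2$ with neither index free, set
$$s_e=\xi_i\,\xi'_j\,f\big(O(\iota^{-1}i,\iota'^{-1}j)\big).$$
For all other $e$, let $s_e$ be an independent uniform sign. The matrix $W$ consists of the $2\times2$ blocks
$$W_e=a\,s_eJ,\qquad J=\tfrac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad a^2=4c_0\delta/\gamma.$$
Then $\|W\|^2=a^2m^2=c_0\delta n^2/\gamma$.

Extend $\iota$ to a bijection from $G\times[M]$. Label the row $(i,b)$, $b=\pm1$, by $(\iota^{-1}i,b\xi_i)\in G\times[M]\times\{\pm1\}$, and label the columns likewise. This defines a free action of $G$. Setting the blocks with a free index to zero makes $W$ invariant under it. These blocks form at most a $\delta$ fraction of all blocks, which proves (i).

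### B.2 A dual certificate

Let $Q$ be the law that $Y$ would have if all the $s_e$ were independent uniform signs. Put $t_e=\tanh(a\langle J,Y_e\rangle)$. Given $s$, the density of $Y$ with respect to $Q$ is $\prod_e(1+s_et_e)$. Under $Q$, the $t_e$ are independent and centered, and
$$\mathbb E_Qt_e^2\le a^2(1+a^2)\le\rho:=2a^2.$$

View a set $\alpha\subseteq[m]^2$ as a bipartite graph without isolated vertices. It has $v_1$ row vertices and $v_2$ column vertices. Write $v=v_1+v_2$ and $[m]_\alpha=(m)_{v_1}(m)_{v_2}$. Write $s^\alpha$ and $t^\alpha$ for products over its edges.

An *embedding* of $\alpha$ injects its row vertices and its column vertices into two copies of $G\times\mathbb N$.

- It is *admissible* if all degrees of $\alpha$ are even and every orbit contains an even number of image edges.
- It is *linked* if the image becomes connected when each channel is contracted to a point.

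Let $I(\alpha)$ be the sum of $\lambda^{\#\text{channels used}}$ over admissible embeddings, counted up to renaming of channels, with $I(\emptyset)=1$. Let $\kappa(\alpha)$ be the same sum over linked admissible embeddings.

Average $s^\alpha$ over the independent signs, over $\xi,\xi'$, and over $f$. The result is 1 if $(\iota^{-1},\iota'^{-1})$ restricts to an admissible embedding of $\alpha$, and 0 otherwise. An embedding that uses $c_1$ row channels and $c_2$ column channels has $(K)_{c_1}(K')_{c_2}$ available renamings. Each occurs with probability $1/[m]_\alpha$. By Lemma 3,
$$\mathbb Es^\alpha=I(\alpha)/[m]_\alpha\qquad\text{for }|\alpha|\le T.\tag{3}$$

Every orbit lies between one row channel and one column channel. Admissibility can therefore be checked separately on each linked part. Splitting off the part that contains a given edge $e\in\alpha$ gives
$$I(\alpha)=\sum_\beta\kappa(\beta)\,I(\alpha\setminus\beta),\tag{4}$$
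where $\beta$ ranges over the unions of components of $\alpha$ that contain $e$.

Fix $e$ and a polynomial $F$ of degree below $T$. For $\alpha\ni e$, put
$$F_\alpha=\mathbb E_Q\big[F\,(1-t_e^2)\,t^{\alpha\setminus e}\big].$$
This vanishes when $|\alpha|>T$, since each monomial of $F$ then misses a block of $\alpha\setminus e$. The identity $(s_e-t_e)(1+s_et_e)=s_e(1-t_e^2)$ and (3) give
$$\mathbb E[F(s_e-t_e)]=\sum_{\alpha\ni e,\ |\alpha|\le T}\frac{I(\alpha)}{[m]_\alpha}F_\alpha.\tag{5}$$

For $\beta\ni e$, let $E_\beta$ be the event that all vertices of $\beta$ are free. Define
$$U_{e,\beta}=\frac{\mathbf 1_{E_\beta}}{\Pr(E_\beta\mid K,K')}(1-t_e^2)\,t^{\beta\setminus e},\qquad U_e=\sum_{\beta\ni e,\ |\beta|\le T}\frac{\kappa(\beta)}{[m]_\beta}U_{e,\beta}.$$

Reweighting by the fraction in $U_{e,\beta}$ leaves the law of $(K,K')$ unchanged. It makes $\iota$ and $\iota'$ uniform among the injections that avoid the vertices of $\beta$. Under this reweighting, $s^{\alpha'}$ has mean zero if $\alpha'$ shares a vertex with $\beta$. Otherwise, when $|\beta\cup\alpha'|\le T$, the argument for (3) gives the mean $I(\alpha')[m]_\beta/[m]_{\beta\cup\alpha'}$. Hence
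$$\mathbb E[FU_{e,\beta}]=\sum_{\alpha'\text{ vertex-disjoint from }\beta}\frac{[m]_\beta\,I(\alpha')}{[m]_{\beta\cup\alpha'}}F_{\beta\cup\alpha'}.$$
Summing over $\beta$ and using (4) reproduces the right side of (5). We conclude that
$$\mathbb E[Fs_e]=\mathbb E[F(t_e+U_e)].\tag{6}$$

Given $K$, $K'$ and $E_\beta\cap E_{\beta'}$, the blocks in $\beta\cup\beta'$ are distributed as under $Q$. So for fixed $e$, the $U_{e,\beta}$ are orthogonal. At least $\delta m/4$ indices on each side are free, which gives
$$\mathbb EU_{e,\beta}^2\le(8/\delta)^{v}\rho^{|\beta|-1}.$$
If $\kappa(\beta)\ne0$, all degrees are at least 2, so $v\le|\beta|$. Section B.3 proves the following bound.

**Lemma 4.** For $1\le k\le T$, $\ \sum_{|\beta|=k}\big(\kappa(\beta)/[m]_\beta\big)^2\le N^2(C\gamma)^k$.

Since $\rho=8c_0\delta/\gamma$, for small enough $c_0$ we obtain
$$\sum_e\mathbb EU_e^2\le\frac{N^2}\rho\sum_{k\ge1}\Big(\frac{C\rho\gamma}\delta\Big)^k\le\frac{N^2}\rho.$$
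Each block has the same marginal law as under $Q$. Since $1\le\gamma\le N$ and $m\ge N^5$,
$$\sum_e\mathbb E(t_e+U_e)^2\le2\rho m^2+2N^2/\rho\le\delta m^2.$$

Now let $\hat W$ have degree below $T$. Put $F_e=\langle J,\hat W_e\rangle$ and $z^2=\sum_e\mathbb EF_e^2$. By (6) and Cauchy–Schwarz,
$$\mathbb E\|\hat W-W\|^2\ge\sum_e\mathbb E(F_e-as_e)^2\ge z^2-2a\sqrt\delta\,mz+a^2m^2\ge(1-\delta)a^2m^2.$$
This proves (ii). ∎

### B.3 Proof of Lemma 4

**Structure.** Consider the image of a linked admissible embedding with $k$ edges and $v\le k$ vertices. Every edge $(x,y)$ has a partner $(gx,gy)$ with $g\ne1$. So every occupied channel contains at least two vertices. Call a channel and its vertices *light* if it contains exactly two, and *heavy* otherwise. Let there be $h$ heavy vertices and $\ell$ light channels, so that $v=h+2\ell$.

For light $x$, write $x^*=g_xx$ for the other vertex in its channel. Then $g_{x^*}=g_x^{-1}$. An edge joining $x$ to $y$ has exactly one partner, which joins $x^*$ to $g_xy$. If $y$ is also light, this forces $g_y=g_x$.

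A *cluster* is a connected component of the graph that the edges induce on the light channels. Each cluster touches at least four edges, and no edge touches two clusters. Because the embedding is linked, there are two possibilities. Either $h=0$ and there is one cluster, or every cluster is adjacent to a heavy vertex.

**Reduction.** Fix $k,v,h$. Let $n_h(\beta)$ count the linked admissible embeddings of $\beta$ into two copies of $G\times[M]$ that have $h$ heavy vertices. Let $\mathcal N$ count all possible image graphs with these parameters. Then
$$\kappa(\beta)\le2^v\sum_hn_h(\beta),\qquad[m]_\beta\ge(m/2)^v,\qquad\sum_\beta n_h(\beta)\le m^v\mathcal N,$$
where the last sum is over graphs with $k$ edges and $v$ vertices. After Cauchy–Schwarz over $h$, it suffices to prove
$$\mathcal N\max_\beta n_h(\beta)\le m^vN^2(C\gamma)^k.\tag{7}$$

**Heavy sets.** Let $H_h$ be the number of possible sets of heavy vertices, with $H_0=1$. Such a set meets at most $h/3$ channels, so
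$$H_h\le\binom{2M}{\lfloor h/3\rfloor}\binom{N\lfloor h/3\rfloor}h\le C^h(M/h)^{h/3}N^h.$$
Since $hN^3\le N^4\le M$, this gives
$$h!\,H_h^2\le C^hm^h.\tag{8}$$

**Embeddings of one graph.** Make the following choices.

- The heavy vertices of $\beta$ and their images: at most $2^vh!H_h$ ways.
- The pairing of the other vertices: at most $2^\ell\ell!$ ways.
- The image of the first vertex in each pair: at most $m^\ell$ ways.

Order the pairs so that each is adjacent to a heavy vertex or to an earlier pair. If $h=0$, the first pair is exempt, and we choose its $g_x$ in at most $N$ ways.

Suppose that $x$ in the current pair has a neighbor $y$ that is heavy or lies in an earlier pair. Then $g_xy$ is the image of a neighbor of $x^*$. That neighbor is already placed, because it shares a channel with $y$. Naming it determines $g_x$, and hence places the current pair. The product of all degrees is at most $4^k$. Therefore
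$$n_h(\beta)\le C^kN\,h!\,H_h\,\ell!\,m^\ell.\tag{9}$$

**Image graphs.** First choose the heavy rows $S$ and the heavy columns $S'$, in at most $H_h$ ways. If $h>0$, place $j=\lfloor T/h\rfloor$ copies of each set in disjoint channels. This multiplies $\Phi_\gamma$ by $j^2$. Since $\gamma\ge\Gamma_G(T)$, it follows that
$$\Phi_\gamma(S,S')\le T/j^2\le4h.$$
The edges inside $S\times S'$ meet every orbit evenly. The number of such edge sets of size $k_0$ is at most
$$\gamma^{k_0}\prod_O\sum_i\binom{\mu_O}{2i}\gamma^{-2i}\le\gamma^{k_0}\prod_O\cosh(\mu_O/\gamma)\le\gamma^{k_0}e^{4h},$$
because $\log\cosh x\le\min\{x^2,x\}$ for $x\ge0$.

The other $k_1=k-k_0$ edges form $k_1/2$ partner pairs. We encode them in three steps.

1. Choose one representative vertex in each light channel, in at most $(2m)^\ell/\ell!$ ways. Every vertex now has a name: it is a heavy vertex, a representative $x$, or the symbol $x^*$.
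2. List one edge of each partner pair by the names of its ends. There are at most $\binom{k^2}{k_1/2}\le e^kk^{k_1/2}$ ways. The list determines the clusters, of which there are at most $k_1/4$.
3. For each cluster, take the first listed edge from a light vertex $x$ in it to a heavy vertex $y$, and name $g_xy$. There are at most $k^{k_1/4}$ ways. If $h=0$, specify one $g_x$ instead, in at most $N$ ways.

The relations $g_{x^*}=g_x^{-1}$ and $g_y=g_x$ now determine every $g_x$, and with them the whole graph. By Claim 4(a), $k^{3/4}\le C\gamma$. Summing over $k_0$ gives
$$\mathcal N\le(C\gamma)^kN\,H_h\,m^\ell/\ell!.\tag{10}$$
Multiplying (9) by (10) and applying (8) proves (7). ∎

## C Proof of Claim 4

The case $T=1$ is trivial, so let $T\ge2$. We begin with an observation.

Suppose that $T/2\le|S|\le T$, and that $S\times S$ meets at most $T^2/\mu$ orbits, where $\mu\le T$. Then at least $T^2/8$ pairs lie in orbits with $\mu_O\ge\mu/8$. Hence
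$$\Phi_\gamma(S,S)\ge\frac{T^2}8\min\Big\{\frac\mu{8\gamma^2},\frac1\gamma\Big\},\qquad\text{and so}\qquad\Gamma_G(T)\ge\frac{\sqrt{\mu T}}8.\tag{11}$$

The orbit of a pair is determined by its two channels and the quotient $x^{-1}y$ of its group coordinates. This gives two constructions.

- If a subgroup $B$ has $|B|\le T$, the set $S=B\times[\lfloor T/|B|\rfloor]$ gives $\mu=|B|$.
- If a subgroup $H$ has $|H|\ge T$, any $T$ of its elements in one channel give $\mu=T^2/|H|$.

**Parts (a) and (b).** Let $H\le G$ be minimal with $|H|\ge T$, and let $H_0$ be a maximal proper normal subgroup of $H$.

If $H/H_0$ is cyclic with generator $hH_0$, take
$$S=\bigcup_{0\le i<\lfloor T/|H_0|\rfloor}h^iH_0.$$
Then $|S^{-1}S|\le2T$, so (11) applies with $\mu=T/2$. This proves (b), and proves (a) in this case.

Otherwise, (F2) gives a proper subgroup $B<H$ with $|B|\ge c|H|^{4/7}$. By minimality, $|B|<T$. The better of the two constructions has
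$$\mu\ge|B|^{7/11}\big(T^2/|H|\big)^{4/11}\ge cT^{8/11}.$$
Then (11) gives $\Gamma_G(T)\ge cT^{19/22}$.

**Part (c).** The upper triangular subgroup $B$ is solvable, of order $p(p-1)\asymp N^{2/3}$. For $T\le|B|$, we have $\Gamma_G(T)\ge\Gamma_B(T)\ge cT$. For larger $T$, apply (11) with $\mu=|B|$ and with $\mu=T^2/N$. This proves the lower bounds.

For the upper bounds, let $r_S(g)=|gS\cap S|$. Since the action is free,
$$\sum_O\mu_O^2=\sum_gr_S(g)\,r_{S'}(g).$$
Let $S_i\subseteq G$ be the part of $S$ in channel $i$. Then $r_S=\sum_i\mathbf 1_{S_i}*\mathbf 1_{S_i^{-1}}$. By (F3),
$$\|r_S\|\le\sum_i\Big(\frac{|S_i|^2}{\sqrt N}+CN^{1/3}|S_i|\Big)\le\frac{T^2}{\sqrt N}+CN^{1/3}T.$$
The same bound holds for $S'$. Since $\Phi_\gamma\le\|r_S\|\|r_{S'}\|/\gamma^2$,
$$\Gamma_G(T)\le T^{3/2}N^{-1/2}+CN^{1/3}T^{1/2}.$$
Together with $\Gamma_G(T)\le T$, this gives all three regimes. ∎

## D Additional Background

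**(F1) Gaussian tails.** Let $Z$ be standard normal, let $u>0$, and let $B$ be a linear map.

- For a vector $v$, $|\langle v,Z\rangle|\le\sqrt{2u}\,\|v\|$ with probability at least $1-2e^{-u}$.
- $\|BZ\|\le\|B\|+\sqrt{2u}\,\|B\|_{\rm op}$ with probability at least $1-e^{-u}$.
- $\big|\|BZ\|^2-\|B\|^2\big|\le2\sqrt u\,\|B^\top B\|+2u\|B\|_{\rm op}^2$ with probability at least $1-2e^{-u}$ (Laurent and Massart, 2000, Lemma 1).

**(F2) Simple groups.** Every non-abelian finite simple group $H$ has a transitive action on more than one point with at most $C$ orbits on ordered pairs. It also has a proper subgroup of index at most $C|H|^{3/7}$.

Both statements are read off from the classification (see Wilson, 2009). Finitely many groups are absorbed into $C$. For alternating groups, use the natural action.

For classical groups, use the action on one-dimensional subspaces, restricted to singular ones when there is a form. It has at most three orbits on pairs and degree $O(|H|^{3/8})$.

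For exceptional groups over $\mathbb F_q$, use a largest parabolic subgroup. The number of orbits on pairs is at most the order of the Weyl group. The index and the group order are of order $q^i$ and $q^j$, as follows.

| | ${}^2B_2$ | ${}^2G_2$ | $G_2$ | ${}^3D_4$ | ${}^2F_4$ | $F_4$ | $E_6$ | ${}^2E_6$ | $E_7$ | $E_8$ |
|---|---|---|---|---|---|---|---|---|---|---|
| $i$ | 2 | 3 | 5 | 9 | 10 | 15 | 16 | 21 | 27 | 57 |
| $j$ | 5 | 7 | 14 | 28 | 26 | 52 | 78 | 78 | 133 | 248 |

In every column, $i/j\le3/7$.

**(F3) Quasirandomness** (Gowers, 2008; Babai et al., 2008). Suppose that every nontrivial irreducible complex representation of $G$ has dimension at least $d$. Then real functions $f_1,f_2$ on $G$ satisfy, with respect to counting measure,
$$\|f_1*f_2\|^2\le\frac{(\sum f_1)^2(\sum f_2)^2}{|G|}+\frac{|G|}d\,\|f_1\|^2\|f_2\|^2.$$
For $\mathrm{SL}_2(p)$ one may take $d=(p-1)/2$, by a theorem of Frobenius.
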